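# Polylogarithmic Backlog without Neighbor Information: Concave VIP Forwarding on a Line of Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The enhanced Virtual Interest Packet (VIP) algorithms of Cui, Lai, Yeh and Liu seek lower delay by adding to each VIP count a bias computed from the counts of other nodes. We ask how much delay can be saved, and whether such information is needed. We work in the virtual plane, on a line of $N$ single-object caches leading to a content source, with bounded independent arrivals. If each node forwards at a suitable concave function of its own count, the mean backlog of every node is $O(K+\log^6N)$. This holds for $K$ objects and any demand that leaves a fixed fraction of the link capacity spare. On an explicit instance with critically loaded caches, every forwarding policy has backlog $\Omega(\log N)$ per node. On the same instance, the VIP algorithm has backlog $\Omega(N^{1/6})$, even with the next-hop bias at any $z\ge2$ and with any constant bias. Finally, for a family of forwarding rates that approach capacity like $v^{-\gamma}$ in the count $v$, the backlog on this instance is polylogarithmic if and only if $\gamma<1$.

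## I. Introduction

In Named Data Networking, any cache that holds an object can answer a request for it. A cache that is temporarily overloaded can therefore pass requests to one that would otherwise be idle. The VIP framework [2] arranges this through backpressure forwarding and max-weight caching, both driven by counts of virtual interest packets.

Cui, Lai, Yeh and Liu [1], building on [3], add to each count a bias that carries information from beyond one hop. They prove stability under a margin condition and report lower delay in simulations. Their analysis leaves two questions open. First, by how much can the delay of the VIP algorithm be reduced? Second, is information from other nodes needed to reduce it?

We study these questions on a line of caches. We give a memoryless rule that uses no information from other nodes and keeps every backlog polylogarithmic in $N$, for a fixed catalog and fixed spare link capacity. We also prove a polynomial lower bound for the next-hop bias of [1] with $z\ge2$, and for a class of its multi-hop extensions. The table lists the results for the *critical line* of Section III, where each cache's demand equals its read rate.

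| Forwarding rule | Backlog per node |
|---|---|
| Any policy | $\Omega(\log N)$ |
| Concave function of the node's own count | $O(\log^6N)$ |
| Always forward at full rate | $\Omega(N^{1/5})$ |
| VIP, or next-hop bias with $z\ge2$, plus any constant bias | $\Omega(N^{1/6})$ |
| Linear $R$-hop bias with convex weights | $\Omega(N^{1/6}R^{-1/2})$ |

The upper bound of [1, Theorem 1] is at best of order $N$ per node on this network.

Backpressure is known to build long queues in tandem networks [4]. There, traffic enters only at the first node, and always forwarding removes the problem. Tsitsiklis and Xu obtain large gains from limited pooling, using a central server [5] or expanders of growing degree [6]. The closest results concern two-choice allocation on a cycle. Bansal and Feldheim [7] and Okechukwu [8] achieve a polylogarithmic load gap using the whole load vector. Okechukwu [9] proves a square-root lower bound for a class of local monotone rules that includes the greedy rule. Theorem 3 below is in the same spirit as [9], but must handle simultaneous updates, empty queues, and decisions that look past the endpoints of a link. We know of no earlier polylogarithmic bound for pooling along a line by a rule that sees only its own queue.

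The mechanism behind our upper bound comes from physics. Hwa and Kardar [10] predicted, by a nonrigorous renormalization argument, that nonlinear transport gives roughness exponent zero in one dimension. Logarithmic bounds for a related variational problem are proved in [11]. Our proofs use several classical tools: Oleinik's one-sided estimate (see [12] for difference schemes), the contraction properties of monotone schemes [13], a change of measure of Mermin–Wagner type, and Hammersley's first-moment count of chains. We prove the versions that we need.

## II. Network Model

We specialize the model of [1] to a line. Nodes $1,\dots,N$ are caches, and node $N+1$ is the content source of all $K\ge2$ objects. VIPs may use only the links $(n,n+1)$, each of normalized capacity 1. Node $n$ can cache one object at a time and read it at rate $r_n\ge0$.

Let $A_n^k(t)\ge0$ be the arrivals for object $k$ at node $n$ in slot $t$. As in [1], VIPs are real-valued. We assume that the totals $A_n(t)=\sum_kA_n^k(t)$ are independent over $n$ and $t$, and identically distributed over $t$ with mean $\lambda_n$. We also assume $A_n(t)\le b$ and $r_n\le b$ for a constant $b$. Write $\xi_n(t)=A_n(t)-\lambda_n$.

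The demand has *slack* $\kappa\in(0,1]$ if
$$\sum_{i=m}^n(\lambda_i-r_i)\le1-\kappa\qquad\text{for all }1\le m\le n\le N.\tag{1}$$
VIPs leave an interval of nodes only through its caches and one link. Hence every rate vector in the interior of the stability region has positive slack.

## III. VIP Framework

Let $V_n^k(t)$ be the VIP count, with $V_n^k(1)=0$, and let $V_n(t)=\sum_kV_n^k(t)$. Before seeing the arrivals of slot $t$, a policy chooses rates $\mu_n^k(t)\ge0$ on link $(n,n+1)$ and caching states $s_n^k(t)\in\{0,1\}$. These satisfy $\sum_k\mu_n^k(t)\le1$ and $\sum_ks_n^k(t)\le1$.

The amount actually sent is $x_n^k=\min\{V_n^k,\mu_n^k\}$, with $x_0^k=0$, and
$$V_n^k(t+1)=\big(V_n^k(t)-x_n^k(t)+x_{n-1}^k(t)+A_n^k(t)-r_ns_n^k(t)\big)^+.\tag{2}$$
This is the dynamics of [1] in which only existing VIPs are transmitted. We measure delay by the backlog per node,
$$\overline V=\limsup_{t\to\infty}\frac1{Nt}\sum_{\tau=1}^t\sum_{n=1}^N\mathbb E V_n(\tau).$$

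Our lower bounds use a single instance.

**Definition 1 (Critical Line).** Let $K=2$ and $r_n=3$. Only object 1 is requested. It is always cached, and the links are offered only to it. Its arrivals are $3+\xi_n(t)$, where $\xi_n(t)$ has density
$$p(y)=\tfrac13\cos^2(\pi y/6),\qquad |y|\le3.$$

The critical line has slack $\kappa=1$. We drop the object index when discussing it.

## IV. Concave VIP Forwarding

### A. Forwarding Function

A *forwarding function* is a smooth, increasing, strictly concave bijection $F:[0,\infty)\to[0,1)$ with $F'\le1$. We use two families:
$$F^H(v)=\frac{v}{v+H}\quad(H\ge1),\qquad F_\gamma(v)=1-\Big(1+\frac v\gamma\Big)^{-\gamma}\quad(\gamma>0).$$

### B. Forwarding and Caching Algorithm

**Algorithm 1 (Concave Forwarding).** In each slot, node $n$ observes only its own counts and acts as follows.

**Forwarding:** Set $\mu_n^k(t)=F(V_n(t))\,V_n^k(t)/V_n(t)$, or zero if $V_n(t)=0$.

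**Caching:** Cache an object with the largest count $V_n^k(t)$.

Since $F(v)\le v$, node $n$ sends exactly $F(V_n(t))$ VIPs in total.

**Remark 1 (Relation to [1], [2]).** The caching rule is that of [2]. The forwarding rule is feasible in the VIP framework, but it is not a biased backpressure rule, because it uses fractional rates. Informally, a disturbance at level $v$ travels along the line at speed $F'(v)$. Peaks and troughs therefore move at different speeds, meet, and cancel.

### C. Backlog Bounds

**Theorem 1 (Polylogarithmic Backlog).** *There is a constant $C=C(b,\kappa)$ with the following property. If the demand has slack $\kappa$ and $H\ge C(K+\log^6N)$, then Algorithm 1 with $F=F^H$ satisfies*
$$\mathbb EV_n(t)\le4H/\kappa\qquad\text{for all }n\text{ and }t.$$

The algorithm does not need to know the request rates. Individual caches may be overloaded, and no cache needs spare read capacity. The bound extends to other topologies if a node may keep separate counts for its incoming links.

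**Corollary 1 (Connected Networks).** *Consider a connected network of $N$ caches and one common source, with unit capacity in both directions on every link. Let caches and arrivals be as in Section II, with $\lambda_n\le r_n$ for all $n$. With one set of counts per incoming link and no exchange of counts, the mean total backlog can be kept at $O(N(K+\log^6N))$.*

*Proof.* Walk around a spanning tree, using each directed tree link once, and cut the walk at its visits to the source. Regard each visit to a cache as a separate node. This gives lines that end at the source, share no directed link, and have at most $2N$ nodes in all. Give each cache's arrivals and read rate to its first visit, and set both to zero at its other visits. Apply Theorem 1 with $\kappa=1$. ∎

The family $F_\gamma$ needs no tuning to $N$, and it has a sharp threshold.

**Theorem 2 (Threshold for Polylogarithmic Backlog).**

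*(a) Let $0<\gamma<1$ and $\lambda_n\le r_n$ for all $n$. Then Algorithm 1 with $F=F_\gamma$ satisfies, for all $n$ and $t$,*
$$\mathbb EV_n(t)\le C(b,\gamma)\big(K+\log^{6/(1-\gamma)}N\big).$$

*(b) Let $0\le\gamma\le1$. On the critical line, suppose that a policy always sends $x_n(t)\ge1-(1+V_n(t))^{-\gamma}$. Then, for some $c=c(\gamma)>0$,*
$$\overline V\ge\begin{cases}c\log^{1/(1-\gamma)}N,&\gamma<1,\\ cN^{1/5},&\gamma=1.\end{cases}$$

Every policy satisfies the hypothesis of (b) with $\gamma=0$. Thus Theorem 1 is optimal in $N$ up to the power of the logarithm. Algorithm 1 with $F_\gamma$ satisfies the hypothesis with exponent $\min\{\gamma,1\}$, so its backlog on the critical line is polylogarithmic exactly when $\gamma<1$. Always forwarding at full rate satisfies the hypothesis with exponent 1.

## V. Limits of Enhanced VIP Forwarding

### A. Bias Functions

On the critical line, Algorithm 1 of [1] sets $\mu_n(t)=1$ if
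$$W_n(\mathbf v)=\big(v_n+f_n(\mathbf v)\big)-\big(v_{n+1}+f_{n+1}(\mathbf v)\big)$$
is positive at $\mathbf v=\mathbf V(t)$, and sets $\mu_n(t)=0$ otherwise. We consider biases
$$f_n(\mathbf v)=B_n+\sum_{i=1}^Ra_iv_{n+i},\tag{3}$$
where $R\ge1$ and $v_n=0$ for $n>N$. The constants $B_n$ are arbitrary, so shortest-path biases are included. We say that the weights are *convex* if the sequence $1,a_1,\dots,a_R,0,0$ is convex.

### B. Lower Bound

**Theorem 3 (Polynomial Backlog).** *There is an absolute constant $c>0$ such that, on the critical line, every bias (3) with convex weights gives*
$$\overline V\ge cN^{1/6}R^{-1/2}.$$

The original VIP algorithm has $R=1$ and $a_1=0$. The minimum next-hop bias has $R=1$ and $a_1=1/z$, which is convex when $z\ge2$. This covers every $z$ admitted by [1, Theorem 1] on this network: the margin at a cache is at most 1, so that theorem requires $z\ge5N$. The value $z=1$ used in the simulations of [1] is not covered.

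## VI. Conclusion

On a critically loaded line of caches, the backlog of the VIP algorithm can be reduced from polynomial to polylogarithmic in $N$, and no policy achieves less than logarithmic backlog. The reduction needs no information from other nodes, and no fixed-radius linear bias with convex weights achieves it. Our results concern the virtual plane. We have not determined the exact exponents in Theorems 1 and 3, or the behavior of the next-hop bias for $z<2$.

## Appendix A: Proof of Theorem 1

Let $G=F^{-1}$ and $v_0=(K+1)b+2$. Both upper bounds follow from the next statement.

**Proposition 1.** *Let $q_0,\dots,q_N$ satisfy $q_n-q_{n-1}\ge\lambda_n-r_n$. Let $\beta>0$, $h\ge2$ and $\Gamma\ge1$. Suppose that each interval $[q_n-3\beta,q_n+3\beta]$ lies in $(0,1)$, and that on these intervals*
$$G\ge v_0,\qquad h\le G'\le\Gamma h,\qquad G''\ge\frac h{\Gamma\beta}.\tag{4}$$
*If $h\beta^2\ge C_0\log^6(Nh)$ for a sufficiently large $C_0=C_0(b,\Gamma)$, then Algorithm 1 satisfies $\mathbb EV_n(t)\le G(q_n+2\beta)+4$ for all $n,t$.*

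Lemma 1 rewrites the arrival noise as a small error in the link rates. Lemma 2 shows that the effect of such errors grows only logarithmically in time. Throughout, we extend $F$ by $F(v)=F'(0)v$ for $v<0$. Both $F(v)$ and $v-F(v)$ are then nondecreasing on $\mathbb R$.

**Lemma 1.** *Let $T\ge\max\{N,2\}$, and consider $T$ consecutive slots numbered $0,\dots,T-1$. There are linear functions $X_n(t),J_n(t)$ of the noise in these slots such that $X_n(0)=0$ and*
$$X_n(t+1)=X_n(t)+\xi_n(t)+J_{n-1}(t)-J_n(t).$$
*With probability at least $1-T^{-10}$, they satisfy $|X_n(t)|\le h\eta/2$ and $|J_n(t)|\le\eta/2$ for all $0\le n\le N$ and $0\le t\le T$, where $\eta=C(b)h^{-1/2}\log T$.*

*Proof.* Set $\xi_n=0$ for $n\notin[1,N]$ and take Fourier transforms in $n\in\mathbb Z$. Define $J$ from $X$ by
$$\hat J=\frac{|1-e^{-i\omega}|}{2h(1-e^{-i\omega})}\,\hat X.$$
This multiplier preserves real sequences and has modulus $1/(2h)$. The recursion becomes $\hat X(t+1)=(1-a)\hat X(t)+\hat\xi(t)$, where $a=|\sin(\omega/2)|/h$.

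By Parseval's identity, the squared coefficients of the noise in $X_n(t)$ sum to at most
$$\frac1{2\pi}\int_{-\pi}^\pi\min\{T,1/a\}\,d\omega\le Ch\log T.$$
For $J_n(t)$ the bound is smaller by the factor $4h^2$. Hoeffding's inequality and a union bound finish the proof. ∎

**Lemma 2.** *Assume (4) and $T\ge2$. Put $u_n(t)=F(Y_n(t))-q_n$ for $n\ge1$, and $u_0=g_0=0$, where $Y_n(0)=G(q_n)$ and*
$$Y_n(t+1)=Y_n(t)+\big(u_{n-1}(t)+g_{n-1}(t)\big)-\big(u_n(t)+g_n(t)\big).\tag{5}$$
*Suppose that, for $t<T$, we have $|g_n(t)|\le\eta$ whenever $|u_n(t)|\le\beta$. If $0<\eta\le c(\Gamma)\beta/\log^2T$ for a sufficiently small $c(\Gamma)$, then $|u_n(t)|\le\beta$ for all $n$ and $t\le T$.*

*Proof.* Extend the solution to negative times by $Y(s)=Y(0)$ and $g(s)=0$. Fix $t\le T$, and assume inductively that the claim holds before time $t$. For $s<t$, let $Y^s,u^s$ be the solution that agrees with $Y$ up to time $s$ and has $g=0$ from slot $s$ onward.

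*Step 1: Range.* When $g=0$, the right side of (5) is nondecreasing in $Y_n$ and in $u_{n-1}$. It equals $Y_n$ when $u_n=u_{n-1}$. Hence $|u_n^s(\tau)|\le\beta$ for all $\tau\ge s$.

*Step 2: Rates increase slowly.* For $\tau\ge s$, put
$$w_n(\tau)=u_n^s(\tau+1)-u_n^s(\tau),\qquad M(\tau)=\max_{0\le n\le N}w_n(\tau)\ge0.$$
Subtract two consecutive instances of (5). With $y=q_n+u_n^s(\tau+1)$, this gives
$$G\big(y+w_n(\tau+1)\big)-2G(y)+G\big(y-w_n(\tau)\big)=w_{n-1}(\tau)-w_n(\tau).$$
Apply Taylor's theorem and (4), and divide by $G'(y)\in[1,\Gamma h]$:
$$w_n(\tau+1)+\frac{w_n(\tau+1)^2}{2\Gamma^2\beta}\le\Big(1-\frac1{G'(y)}\Big)w_n(\tau)+\frac{w_{n-1}(\tau)}{G'(y)}\le M(\tau).$$
Thus $m_k=M(s+k)/(2\Gamma^2\beta)$ satisfies $m_0\le1$ and $m_{k+1}+m_{k+1}^2\le m_k$. While $m_k$ is positive, its reciprocal grows by at least $1/2$ per step. Therefore
$$u_n^s(\tau+1)-u_n^s(\tau)\le\frac{4\Gamma^2\beta}{\tau-s+2}.\tag{6}$$

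*Step 3: Cumulative flows stay close.* Let $s'<s<t$. Let $D_n(\tau)$ be the difference between the solutions $Y^s$ and $Y^{s'}$ in the sum of $u_n+g_n$ over the slots before $\tau$. Then $D_0=0$ and $Y_n^s-Y_n^{s'}=D_{n-1}-D_n$. Since $0\le F'\le1$,
$$D_n(\tau+1)=(1-\theta)D_n(\tau)+\theta D_{n-1}(\tau)+g_n(\tau)\mathbf 1\{s'\le\tau<s\}$$
for some $\theta=\theta_n(\tau)\in[0,1]$. Hence $|D_n(\tau)|\le\eta(s-s')$ at all times. For any interval $\mathcal I$ of slots starting at or after $s$, it follows that
$$\Big|\sum_{\tau\in\mathcal I}\big(u_n^s(\tau)-u_n^{s'}(\tau)\big)\Big|\le2\eta(s-s').\tag{7}$$

*Step 4: Iteration over time scales.* Fix $n$. For $j\ge0$, let $s_j=t-4^j$ and
$$\Theta_j=\max\big\{|u_n^{s_j}(\tau)|:\ |\tau-t|\le4^j/2\big\}.$$
Take $\tau$ in this range, and let $k=\lceil4^j\sqrt{\eta/\beta}\,\rceil$. We may assume $\eta\le\beta/16$, so $k-1\le4^j/4$. All slots within distance $k-1$ of $\tau$ then lie in the range defining $\Theta_{j+1}$. They are also at least $4^j/4$ later than $s_j$.

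By (6), $u_n^{s_j}(\tau)$ exceeds its average over the $k$ slots ending at $\tau$ by at most $16\Gamma^2\sqrt{\eta\beta}$. It falls below its average over the $k$ slots starting at $\tau$ by at most the same amount. By (7), both averages have absolute value at most
$$\Theta_{j+1}+6\eta4^j/k\le\Theta_{j+1}+6\sqrt{\eta\beta}.$$
Hence $\Theta_j\le\Theta_{j+1}+22\Gamma^2\sqrt{\eta\beta}$.

When $4^j\ge T$, we have $s_j\le0$ and so $\Theta_j=0$. Also, $|Y_n(t)-Y_n^{t-1}(t)|\le2\eta$. Thus
$$|u_n(t)|\le22\Gamma^2\sqrt{\eta\beta}\,\lceil\log_4T\rceil+2\eta\le\beta.\qquad∎$$

*Proof of Proposition 1.* If $V_n(t)\ge Kb+1$, the cached object has at least $(V_n-F(V_n))/K\ge r_n$ VIPs left after forwarding, so the cache is fully used. Otherwise $V_n(t+1)\le v_0$. With $V_0=0$, we therefore have
$$V_n(t+1)\le\max\big\{v_0,\ V_n-F(V_n)+F(V_{n-1})+\xi_n+q_n-q_{n-1}\big\},\tag{8}$$
where the right side is evaluated at time $t$. Set $V=0$ before slot 1 and draw fictitious independent noise there. Then (8) holds at all times.

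Let $S=\Gamma hN^2$ and $T=\lceil2S^2\rceil$. Divide time into frames of length $T$, one of which ends at the time of interest. Call a frame *good* if the bounds of Lemma 1 hold in it. Frames are good independently of one another.

*A reference process.* In a good frame, use local time $0,\dots,T$. Let $U_n(0)=G(q_n)$ and
$$U_n(t+1)=U_n-F(U_n)+F(U_{n-1})+\xi_n+q_n-q_{n-1},$$
where $F(U_0(t))$ stands for $q_0+J_0(t)$. Then $Y=U-X$ satisfies (5) with
$$g_n=F(Y_n+X_n)-F(Y_n)-J_n.$$
For large $C_0$, we have $\eta\le c(\Gamma)\beta/\log^2T$ and $\eta\le\beta$. Since $G'\ge h$, we have $|F(Y_n+X_n)-F(Y_n)|\le\eta/2$ whenever $|u_n|\le\beta$. So Lemma 2 applies. Throughout the frame,
$$|F(U_n)-q_n|\le2\beta,\qquad U_n\ge v_0,\qquad|U_n-G(q_n)|\le\Gamma h,\qquad q_0+J_0\ge0.$$

*The excess over the reference drains.* Put $d_n=(V_n-U_n)^+$ and $\pi_n=(F(V_n)-F(U_n))^+$, so that $\pi_0=0$. By (8) and monotonicity,
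$$d_n(t+1)\le d_n(t)-\pi_n(t)+\pi_{n-1}(t).$$
Hence $\Psi=\sum_n(N+1-n)d_n$ decreases by at least $\sum_n\pi_n$ in each slot. If $\Psi\ge1$, then some $d_n\ge N^{-2}$. In that case $\pi_n\ge1/S$, by (4) and $1/S\le\beta$. Therefore
$$\Psi(T)\le\max\{1,\Psi(0)-2S\}.\tag{9}$$

*Successive frames.* At frame boundaries, define
$$\Psi^*=\sum_n(N+1-n)\big(V_n-G(q_n)\big)^+,\qquad Z=(\Psi^*-2S)^+.$$
In a good frame, $\Psi^*(0)=\Psi(0)$ and $\Psi^*(T)\le\Psi(T)+S$. By (9), $Z$ is replaced by at most $(Z-1)^+$. In any frame, $Z$ grows by at most $(b+1)N^2T\le T^3$.

So $Z$ is dominated by a recursion $Z\mapsto(Z+\zeta)^+$ started at zero, with i.i.d. increments $\zeta\in\{-1,T^3\}$ and $\Pr(\zeta=T^3)\le T^{-10}$. Kingman's bound [14] states that such a recursion has mean at most $\mathbb E\zeta^2/(2|\mathbb E\zeta|)$ when $\mathbb E\zeta<0$. Thus $\mathbb EZ\le2$.

Now take $Z$ at the start of the last frame. If that frame is good, (9) shows that it ends with $V_n\le G(q_n+2\beta)+1+Z$. Otherwise it ends with $V_n\le G(q_n)+2S+Z+T^3$. Taking expectations proves the proposition. ∎

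*Proof of Theorem 1.* Let $q_0=\kappa/2$ and $q_n=\max\{\kappa/2,\ q_{n-1}+\lambda_n-r_n\}$. By (1), $q_n\le1-\kappa/2$. Take $\beta=\kappa/12$, so that the intervals in Proposition 1 lie in $[\kappa/4,1-\kappa/4]$. Here
$$G(u)=\frac{Hu}{1-u},\qquad G'(u)=\frac H{(1-u)^2},\qquad G''(u)=\frac{2H}{(1-u)^3}.$$
For $H\ge C(K+\log^6N)$, all hypotheses hold with $h=H$ and $\Gamma=16/\kappa^2$. Finally, $G(1-\kappa/4)+4\le4H/\kappa$ for $H\ge4$. ∎

## Appendix B: Proof of Theorem 2

*Part (a).* Here $G(u)=\gamma\big((1-u)^{-1/\gamma}-1\big)$ and $G'(u)=(1-u)^{-1-1/\gamma}$. Let $L=C(K+\log^{6/(1-\gamma)}N)$, and choose
$$\beta=L^{-\gamma}/7,\qquad q_n=1-4\beta,\qquad h=L^{1+\gamma},\qquad\Gamma=7^{1+1/\gamma}.$$
On the interval $\beta\le1-u\le7\beta$, we have $h\le G'\le\Gamma h$, $G''\ge h/(7\beta)$ and $\gamma(L-1)\le G\le7^{1/\gamma}L$. Moreover, $h\beta^2=L^{1-\gamma}/49$. Proposition 1 applies when $C$ is large.

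For the lower bounds, write $\langle\cdot\rangle$ for the limit superior of expectations averaged over nodes and slots, so that $\overline V=\langle V\rangle$. We may assume $\overline V<\infty$. Since $V_n(t+1)\ge\xi_n(t)^+$, the backlog $\overline V$ is at least a positive absolute constant.

**Lemma 3.** *On the critical line, every policy with $\overline V<\infty$ satisfies $\langle\mathbf 1\{V\le v\}\rangle\le C(v)/N$ for each $v\ge0$.*

*Proof.* The unused cache service is
$$I_n(t)=V_n(t+1)-V_n(t)+x_n(t)-x_{n-1}(t)-\xi_n(t)\ge0.$$
Summing gives $\sum_{\tau\le t}\sum_n\mathbb EI_n(\tau)\le t+\sum_n\mathbb EV_n(t+1)$. The last sum has bounded increments and bounded time averages, so it is $o(t)$. Thus $\langle I\rangle\le1/N$.

Suppose $V_n(t)\le v$, and let $k=\lceil v\rceil+1$. With conditional probability $\Pr(\xi<-2)^k>0$, the next $k$ values of $\xi_n$ are all below $-2$. The unused service at node $n$ in these slots is then at least $k-v\ge1$. Averaging proves the lemma. ∎

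*Part (b).* Put
$$d(v)=(1+v)^{-\gamma},\qquad\Phi(v)=\int_0^vd(y)\,dy,\qquad\varphi=e^{-a\Phi}.$$
If $V_n(t)=v\ge3$, then $V_n(t+1)\le v+d(v)+\xi_n(t)$. Since $\Phi$ is increasing and concave,
$$\mathbb E\big[\varphi(V_n(t+1))\mid\text{past}\big]\ge\varphi(v)\,e^{-ad(v)^2}\,\mathbb Ee^{-ad(v)\xi}.$$
We claim that, for a suitable $a$, the right side is at least $(1+d(v)^2)\varphi(v)$ for all $v$ above some $v_*(\gamma)$.

If $\gamma=0$, choose $a$ with $e^a\Pr(\xi<-2)\ge2$. If $\gamma>0$, choose $a=3$. The noise is symmetric with variance $3-18/\pi^2>10/9$, so $\mathbb Ee^{-3d\xi}\ge1+5d^2$. The claim follows because $(1-3d^2)(1+5d^2)\ge1+d^2$ once $d^2\le1/15$.

Since $0\le\varphi\le1$, the expected increment of $\varphi(V_n)$ is at least $\mathbb E(d^2\varphi)(V_n)-2\Pr(V_n\le v_*)$. Telescoping and Lemma 3 give $\langle(d^2\varphi)(V)\rangle\le C/N$. The function $d^2\varphi$ is decreasing, so Markov's inequality yields
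$$(d^2\varphi)(2\overline V)\le2C/N.$$
For $\gamma=1$, the left side is $(1+2\overline V)^{-5}$. For $\gamma<1$, it is at least $\exp\big(-C'(1+2\overline V)^{1-\gamma}\big)$. Both bounds follow. ∎

## Appendix C: Proof of Theorem 3

We add a broad bump of extra arrivals, slowly enough that the law of the process barely changes. We then show that the algorithm cannot move the bump away in time. Its height must therefore be comparable to the usual backlog.

We use three properties of the density $p$. It is at most $1/3$. Its square root is Lipschitz on $\mathbb R$ with compact support. Finally, $\sum_{j\in\mathbb Z}p(y+j)=1$, so $\xi$ is uniform modulo 1.

Let $Q=R+1$, $a_0=1$ and $a_i=0$ for $i>R$. By convexity, the numbers $\alpha_i=a_{i-1}-a_i$ are nonnegative and nonincreasing. They sum to 1, and
$$W_n(\mathbf v)=B_n-B_{n+1}+v_n-\sum_{i=1}^Q\alpha_iv_{n+i}.\tag{10}$$
For large absolute constants $C_1,C_2,C_3$, chosen in this order, set
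$$h=C_1\max\{\overline V,1\},\qquad\ell=\lceil C_3Q^2h^3\rceil,\qquad T=\lceil C_2\ell h^2\rceil.$$
Below, $C$ denotes absolute constants that do not depend on these three. Since $\overline V$ is bounded away from zero, it suffices to show $N=O(Q^3h^6)$. This is immediate if $N\le20QT$, so assume otherwise.

*Step 1: Choice of a window.* Place the origin at a node more than $4QT$ from both ends of the line, and at some slot. Define
$$\Sigma=\sum_{|n|\le\ell}V_n(T),\qquad\mathcal M=\#\{(n,t):|n|\le3QT,\ 0\le t\le T,\ V_n(t)<1\}.$$
By Lemma 3 and averaging, some choice of origin has $\mathbb E\Sigma\le C\ell\overline V$ and $\mathbb E\mathcal M\le CQT^2/N$. Fix this origin. After enlarging $C$, with probability at least $0.9$,
$$\Sigma\le C\ell\overline V\qquad\text{and}\qquad\mathcal M\le CQT^2/N.\tag{11}$$

*Step 2: A perturbed copy.* Let $\phi_n=h(1-|n|/\ell)^+$, so that $\sum_n\phi_n=\ell h$. Run a second copy $\tilde V$ of the algorithm from $\tilde V(0)=V(0)$, with noise $\xi_n'(t)+\phi_n/T$. Put
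$$e_n(t)=\tilde V_n(t)-V_n(t)-t\phi_n/T.$$
If $e_n(t)$ is an integer, take $\xi_n'(t)=\xi_n(t)$. Otherwise use fresh randomness to draw $\xi_n'(t)$ from $p$, conditioned on $\xi_n'(t)\equiv\xi_n(t)-e_n(t)$ modulo 1. Because $\xi$ is uniform modulo 1, the $\xi_n'(t)$ are i.i.d. with density $p$, and independent of $V(0)$.

Shifting $p$ by $s\in[0,1]$ gives squared Hellinger distance at most $Cs^2$. Squared Hellinger distance is subadditive over products. Hence the laws of $V$ and $\tilde V$ on $[0,T]$ differ in total variation by at most $C\sqrt{\ell h^2/T}$. Choose $C_2$ so that this is at most $0.1$. Then (11) holds for both copies with probability at least $0.7$.

*Step 3: A maximum principle.* The update at node $n$ reads only nodes $n-1,\dots,n+Q$. So the two copies agree, and $e_n(t)=0$, when $|n|\ge\ell+Qt$. Define
$$S_n(t)=\sum_{k\le n}\lfloor e_k(t)\rfloor,\qquad\Delta_n(t)=\mu_n(t)-\tilde\mu_n(t).$$
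Let $\nu(t)$ count the pairs $(n,s)$ with $|n|\le3QT$, $0\le s\le T$ and $|s-t|\le1$ at which either copy is below 1. Then $\sum_t\nu(t)\le3(\mathcal M+\tilde{\mathcal M})$.

Suppose that both copies are at least 1 at $(n-1,t)$, $(n,t)$ and $(n,t+1)$. Then the transfers at node $n$ equal the allocated rates and no cache service is unused, so
$$e_n(t+1)=e_n(t)+\xi_n'(t)-\xi_n(t)+\Delta_n(t)-\Delta_{n-1}(t).$$
By the coupling, this is an integer. Applying this observation in slots $t-1$ and $t$, we find that
$$\lfloor e_n(t+1)\rfloor=\lfloor e_n(t)\rfloor+\Delta_n(t)-\Delta_{n-1}(t)$$
for all but at most $C\nu(t)$ nodes. At the exceptional nodes the error is bounded, because the counts have bounded increments. Summing over nodes gives
$$|S_n(t+1)-S_n(t)-\Delta_n(t)|\le C\nu(t).\tag{12}$$

Let $u=Qh/\ell$. Call $(n,t)$ *marked* if $t\ge1$, $V_n(t)\ge1$ and $|W_n(\mathbf V(t))|\le u$. We claim that, for $|n|\le2QT$ and $0\le t<T$,
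$$|S_n(t+1)|\le\max_{|k-n|\le Q}|S_k(t)|+\mathbf 1\{(n,t)\text{ is marked}\}+C\nu(t).\tag{13}$$
This follows from (12) if $\nu(t)\ge1$. It also follows if $t=0$, since then $\Delta_n=0$.

In the remaining case, every $e_k(t)$ is an integer and $V_n(t)\ge1$. By (10) and summation by parts,
$$W_n(\tilde{\mathbf V})-W_n(\mathbf V)=(S_n-S_{n-1})+\sum_{i=1}^Q(\alpha_i-\alpha_{i+1})(S_n-S_{n+i})+\delta,$$
where the term $\delta$ comes from $\phi$ and satisfies $|\delta|\le u$.

The $S_k$ are integers. So $S_n+\Delta_n$ can exceed $\max_{|k-n|\le Q}S_k$ only if $S_n$ attains this maximum and $\Delta_n=1$. In that case
$$0\ge W_n(\tilde{\mathbf V})\ge W_n(\mathbf V)-u\qquad\text{and}\qquad W_n(\mathbf V)>0,$$
so $(n,t)$ is marked. The argument at a minimum is symmetric. This proves (13).

*Step 4: Few marks lie on any path.* Iterate (13) from $n=\ell$ or $n=-\ell-1$. This bounds $|S_n(T)|$ by $C(\mathcal M+\tilde{\mathcal M})$ plus the largest number of marks on a path that ends at $(n,T)$ and moves at most $Q$ nodes per slot.

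For any node $m$, condition on the history up to $\mathbf V(t-1)$ and on the noise of slot $t-1$ at all other nodes. By (2) and (10), the point $(m,t)$ is marked only if $\xi_m(t-1)$ lies in a given interval of length $2u$. Hence any $k$ given points at distinct times are all marked with probability at most $u^k$.

To specify $k$ points on such a path, first choose their times and then choose their positions backward from $(n,T)$. A time gap $g$ allows at most $3Qg$ positions, and the gaps sum to at most $T$. So the probability that some path has $k$ marks is at most
$$\binom Tk\Big(\frac{3QT}k\Big)^ku^k\le\Big(\frac{3\mathrm e\,QuT^2}{k^2}\Big)^k.$$
For $k=\lceil10T\sqrt{Qu}\,\rceil$, this is below $0.1$ for each of the two endpoints.

*Step 5: Conclusion.* With positive probability, (11) holds for both copies and neither endpoint has a path with $k$ marks. Since $V\ge0$,
$$\tilde\Sigma\ge\ell h+\sum_{|n|\le\ell}e_n(T)\ge\ell h+S_\ell(T)-S_{-\ell-1}(T).$$
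It follows that
$$\ell h\le C\ell\overline V+2k+CQT^2/N.$$
For large $C_1$, the first term on the right is at most $\ell h/4$. Also,
$$T\sqrt{Qu}=TQ\sqrt{h/\ell}\le2C_2\ell h/\sqrt{C_3},$$
so $2k\le\ell h/4$ for large $C_3$. Therefore $N\le2CQT^2/(\ell h)=O(Q^3h^6)$, as required. ∎
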